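# Learning Planning Domains from Justified Traces: One Direct Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a fully observed execution of a plan, is there a STRIPS domain that explains it and in which no set of its steps can be skipped? Bachor and Behnke (2024) proved this question coNP-complete. Their proof turns a formula into a domain and a plan, encodes the domain in an auxiliary trace, and merges two traces into one.

We give a shorter, self-contained proof. It writes down a single trace in which each literal of the formula is demonstrated twice. The same trace also yields their $\Sigma_2^{\mathrm P}$-completeness result for learning under propositional constraints.

## Introduction

A planner needs a *domain*, which lists the preconditions and effects of its actions. *Domain learning* tries to recover a domain from *traces*, that is, from plans recorded together with the states they pass through. A successful execution never proves that an action has a precondition. Bachor and Behnke (2024) therefore require the trace to be *justified* in the sense of Fink and Yang (1992): it must fail when steps are left out. Their central result is that learning under *perfect* justification is coNP-complete. Later work treats unobserved states (Bachor, Dekker, and Behnke 2025). For observed states, we know of no proof other than the original.

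The difficulty in proving hardness is that the learner chooses the domain. The original proof handles this with three constructions:

1. a reduction from satisfiability to justification in a *given* domain, adapted from Fink and Yang;
2. a trace that forces this domain on the learner and is itself perfectly justified (their Lemma 7);
3. an operation that combines two traces while preserving justification (their Lemma 8).

We observe that the trace that teaches the actions can itself be the hard instance. It teaches one action per literal, and a shortcut through it amounts to a satisfying assignment. The first and third constructions then disappear, and the second is needed only for actions of one simple form. The original modifies its reduction to handle constraints, whereas we reuse our trace and constrain only the preconditions of its last action.

Several ingredients are borrowed. Showing each action twice, between set-up actions chained by auxiliary variables, is the pattern of Bachor and Behnke's Lemma 7. A step whose retention forces the whole plan appears in the reduction of Fink and Yang. Treating clauses as goals is standard (cf. Bylander 1994). Our upper bounds are essentially those of Bachor and Behnke, without the lattice of domains. The only results we use without proof are the completeness of satisfiability and of its two-quantifier version.

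## Problem Definition

We work in the setting of Bachor and Behnke (2024), which is grounded STRIPS with positive preconditions.

### Planning

**Definition 1.** A *domain* $\delta$ assigns to each action $\mathtt a$ three sets of variables, $\mathrm{pre}(\mathtt a)$, $\mathrm{del}(\mathtt a)$, and $\mathrm{add}(\mathtt a)$, the last being disjoint from the other two. A *state* is a set of variables. The action $\mathtt a$ is *applicable* in the state $s$ if $\mathrm{pre}(\mathtt a)\subseteq s$, and it then leads to
$$\mathrm{app}(\delta,s,\mathtt a)=(s\setminus\mathrm{del}(\mathtt a))\cup\mathrm{add}(\mathtt a).$$

A *plan* is a sequence of actions. It is *valid* in $\delta$ if its actions can be applied in turn, starting from the empty state. Its last action plays the role of the goal.

### Plan Justification

**Definition 2.** A *subplan* arises from a plan by dropping any set of steps other than the last. It is *proper* if at least one step is dropped. A valid plan is *perfectly justified* in $\delta$ if none of its proper subplans is valid in $\delta$. It is *well-justified* in $\delta$ if no subplan that drops exactly one step is valid in $\delta$.

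### Domain Learning

**Definition 3.** A *trace* $\tau$ consists of a plan $(\pi_1,\dots,\pi_m)$ and states $\nu_1,\dots,\nu_m$. With $\nu_0=\emptyset$, its *transitions* are the triples $(\nu_{i-1},\pi_i,\nu_i)$. A domain $\delta$ is *consistent* with $\tau$, written $\delta\in\Delta(\tau)$, if for every transition $(s,\mathtt a,t)$ the action $\mathtt a$ is applicable in $s$ and leads to $t$.

**Definition 4** (Domain Learning)**.** The input is a trace $\tau$. The question is whether $\tau$, meaning its plan, is well-justified (perfectly justified) in some $\delta\in\Delta(\tau)$.

## Preliminary Results

We first recall the domain that admits the fewest plans. We then define the trace of a set of clauses and relate its subplans to satisfying assignments.

### The Most Restrictive Domain

Let $V$ be the set of variables occurring in $\tau$. For each action $\mathtt a$ of $\tau$, let
$$\mathrm{pre}^*(\mathtt a)=\bigcap s,\qquad \mathrm{del}^*(\mathtt a)=V\setminus\bigcup t,\qquad \mathrm{add}^*(\mathtt a)=\bigcup\,(t\setminus s),\tag{1}$$
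where $(s,\mathtt a,t)$ ranges over the transitions of $\mathtt a$ in $\tau$. A variable in some $t\setminus s$ lies in neither of the first two sets, so (1) defines a domain $\delta^*$. It is computable in polynomial time. This is the most restrictive domain of Bachor and Behnke, a counterpart of the conservative model of Stern and Juba (2017).

**Lemma 1.** *Let $\delta\in\Delta(\tau)$.*

*(i) A plan over the actions of $\tau$ that is valid in $\delta^*$ is valid in $\delta$, and its final state in $\delta$ contains its final state in $\delta^*$.*

*(ii) $\delta^*\in\Delta(\tau)$.*

*Proof.* Every transition $(s,\mathtt a,t)$ satisfies $\mathrm{pre}(\mathtt a)\subseteq s$, $\mathrm{del}(\mathtt a)\cap t=\emptyset$, and $t\setminus s\subseteq\mathrm{add}(\mathtt a)$. Hence
$$\mathrm{pre}(\mathtt a)\subseteq\mathrm{pre}^*(\mathtt a),\qquad \mathrm{del}(\mathtt a)\cap V\subseteq\mathrm{del}^*(\mathtt a),\qquad \mathrm{add}^*(\mathtt a)\subseteq\mathrm{add}(\mathtt a).$$
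So if $u\subseteq u'\cap V$ and $\mathtt a$ is applicable in $u$ under $\delta^*$, then it is applicable in $u'$ under $\delta$, and $\mathrm{app}(\delta^*,u,\mathtt a)\subseteq\mathrm{app}(\delta,u',\mathtt a)\cap V$. Induction along the plan gives (i).

For (ii), take a transition $(s,\mathtt a,t)$. By (1), $\mathtt a$ is applicable in $s$ under $\delta^*$ and $\mathrm{app}(\delta^*,s,\mathtt a)\supseteq t$. The case $u=u'=s$ above gives the reverse inclusion. □

### The Trace of a Set of Clauses

Let $C$ be a nonempty finite set of nonempty clauses. Clauses are named objects, so two of them may contain the same literals. Let $X$ consist of the propositional variables of $C$ and one fresh symbol $z$. The elements of $X$ and of $C$ serve as state variables.

For each literal $\ell$ occurring in $C$, let $x_\ell\in X$ be its variable and let $C_\ell\neq\emptyset$ be the set of clauses containing it. We want an action $\mathtt a_\ell$ that consumes $x_\ell$ and adds $C_\ell$. We teach it by two *demonstrations*:
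$$X\ \xrightarrow{\ \mathtt a_\ell\ }\ (X\setminus\{x_\ell\})\cup C_\ell
\qquad\text{and}\qquad
\{x_\ell\}\cup(C\setminus C_\ell)\ \xrightarrow{\ \mathtt a_\ell\ }\ C.\tag{2}$$

List the demonstrations of all literals as $s_k\xrightarrow{\mathtt a_{\ell_k}}t_k$ for $k=1,\dots,n$, in any order with $s_1=X$. The numbers $1,\dots,n$ serve as further state variables, called *markers*. With new *reset* actions $\mathtt r_1,\dots,\mathtt r_{n+1}$ and a goal action $\mathtt g$, the trace $\tau_C$ is
$$\emptyset\xrightarrow{\mathtt r_1}s_1\cup\{1\}\xrightarrow{\mathtt a_{\ell_1}}t_1\cup\{1\}\xrightarrow{\mathtt r_2}\cdots\xrightarrow{\mathtt r_n}s_n\cup\{n\}\xrightarrow{\mathtt a_{\ell_n}}t_n\cup\{n\}\xrightarrow{\mathtt r_{n+1}}C\cup\{z\}\xrightarrow{\mathtt g}\emptyset.$$

It can be written down in polynomial time. Figure 1 shows an example. The second demonstration in (2) reaches every clause, and the purpose of $z$ is to keep it from reaching the goal.

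| | $\mathtt r_1$ | $\mathtt a_x$ | $\mathtt r_2$ | $\mathtt a_x$ | $\mathtt r_3$ | $\mathtt a_{\neg x}$ | $\mathtt r_4$ | $\mathtt a_{\neg x}$ | $\mathtt r_5$ | $\mathtt g$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $x$ | ● | | ● | | ● | | ● | | | |
| $z$ | ● | ● | | | ● | ● | | | ● | |
| $c$ | | ● | | ● | | | ● | ● | ● | |
| $c'$ | | | ● | ● | | ● | | ● | ● | |
| marker | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 | | |

*Figure 1: The trace of the clauses $c=(x)$ and $c'=(\neg x)$. Each column shows the state after its action.*

**Lemma 2.** *The domain $\delta^*$ of $\tau_C$ is consistent with $\tau_C$ and behaves as follows.*

*(i) An action that occurs only once, with transition $(s,\mathtt a,t)$, requires exactly $s$. Whenever it is applied to a subset of $V$, it leads to exactly $t$. This covers the resets and $\mathtt g$.*

*(ii) The action $\mathtt a_\ell$ requires exactly $x_\ell$ and adds exactly $C_\ell$. It deletes $x_\ell$ and no other element of $X\cup C$.*

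*Proof.* (i) By (1), the precondition is $s$, and a state $u$ with $s\subseteq u\subseteq V$ leads to $(u\cap t)\cup(t\setminus s)=t$.

(ii) The two occurrences of $\mathtt a_\ell$ carry different markers. By (2), the two states before them share only $x_\ell$, and both occurrences gain exactly $C_\ell$. The union of the two states after them consists of $(X\setminus\{x_\ell\})\cup C$ and the two markers. Now apply (1).

In particular, $\mathtt a_\ell$ deletes neither of its own markers, so $\delta^*$ reproduces every transition of $\tau_C$. □

For $D\subseteq C$, let $\delta_D$ be $\delta^*$ with the precondition of $\mathtt g$ reduced from $C\cup\{z\}$ to $D\cup\{z\}$. Removing preconditions preserves consistency, so $\delta_D\in\Delta(\tau_C)$. The coNP-hardness proof needs only $D=C$. Other sets $D$ will be used for constraints.

**Lemma 3.**

*(i) If $\delta\in\Delta(\tau_C)$ and the clause set $\mathrm{pre}(\mathtt g)\cap C$ is satisfiable, then $\tau_C$ is not perfectly justified in $\delta$.*

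*(ii) If $D\subseteq C$ is unsatisfiable, then $\tau_C$ is perfectly justified in $\delta_D$.*

*Proof.* (i) Fix an assignment satisfying $\mathrm{pre}(\mathtt g)\cap C$. Keep $\mathtt r_1$ and one occurrence of $\mathtt a_\ell$ for each true literal $\ell$ occurring in $C$. These literals have distinct variables, none of which is $z$. By Lemma 2, the kept sequence is valid in $\delta^*$, and its final state contains $z$ and every satisfied clause. By Lemma 1, the same holds in $\delta$. Consistency gives $\mathrm{pre}(\mathtt g)\subseteq C\cup\{z\}$, so we can append $\mathtt g$. The result is a valid subplan that omits $\mathtt r_{n+1}$.

(ii) Consider a subplan that is valid in $\delta_D$. Using Lemma 2, we show that it keeps every step.

*Claim: The subplan keeps $\mathtt r_{n+1}$.*

The action $\mathtt g$ needs $z$, which only resets add. So some reset is kept, and the state after the last kept reset $\mathtt r_k$ contains $z$. Suppose $k\le n$. Then $s_k=X$ by (2), so this state contains no clause. Each clause of $D$ is therefore added by some $\mathtt a_\ell$ kept after $\mathtt r_k$. No two of these literals are complementary, because each $\mathtt a_\ell$ consumes its variable and only resets restore it. Making them all true satisfies $D$, a contradiction.

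*Claim: If the subplan keeps $\mathtt r_{k+1}$, where $1\le k\le n$, then it keeps $\mathtt r_k$ and the step between them.*

The action $\mathtt r_{k+1}$ needs $t_k\cup\{k\}$. Only $\mathtt r_k$ adds the marker $k$, so $\mathtt r_k$ is kept. It leads to $s_k\cup\{k\}$, which misses the nonempty set $C_{\ell_k}\subseteq t_k$. So the single step between the two resets is kept too.

Downward induction from $\mathtt r_{n+1}$ shows that no step is dropped. □

## Computational Complexity

We now derive the four theorems of Bachor and Behnke (2024), under their original numbers. The main one is Theorem 2.

**Theorem 1.** *Domain learning under well-justification is in* P.

*Proof.* By Lemma 1, $\tau$ is justified in some consistent domain if and only if $\delta^*$ is consistent with $\tau$ and $\tau$ is justified in $\delta^*$. This holds for both kinds of justification. So compute $\delta^*$, test its consistency, and simulate each subplan that drops one step. □

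**Theorem 2.** *Domain learning under perfect justification is* coNP-complete. *Hardness holds even if no action occurs more than twice.*

*Proof.* Membership: By the equivalence just stated, the answer is negative exactly if $\delta^*$ is inconsistent with $\tau$ or some proper subplan is valid in $\delta^*$. The former can be tested in polynomial time. For the latter, the subplan is a certificate.

Hardness: Map a clause set $C$ to $\tau_C$. If $C$ is satisfiable, so is each of its subsets, and by Lemma 3(i) no consistent domain makes $\tau_C$ perfectly justified. If $C$ is unsatisfiable, then $\delta_C$ does so by Lemma 3(ii). Unsatisfiability of clause sets is coNP-complete (Cook 1971). □

*Remark.* The bound of two occurrences is optimal unless P = NP. If no action repeats, the proof of Lemma 2(i) applies to every action. In $\delta^*$, a subplan can then jump from $\nu_i$ to the step $\pi_{j+1}$ exactly if $\nu_j\subseteq\nu_i$. Perfect justification thus means that no such inclusion holds with $0\le i<j<m$, which is easy to check.

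### Domain Learning with Expert Knowledge

In *constrained* domain learning, the input also contains a propositional formula $\psi$ with atoms of the forms $v\in\mathrm{pre}(\mathtt a)$, $v\in\mathrm{del}(\mathtt a)$, and $v\in\mathrm{add}(\mathtt a)$. The domain $\delta\in\Delta(\tau)$ must additionally satisfy $\psi$.

In a consistent domain, the actions of $\tau$ require and add only variables of $\tau$. Discarding the actions and variables that appear in neither $\tau$ nor $\psi$ therefore affects neither consistency, nor the validity of subplans, nor the truth of $\psi$. So domains of polynomial size suffice.

**Theorem 3.** *Constrained domain learning under well-justification is* NP-complete.

*Proof.* Membership: Guess a domain. Check consistency, $\psi$, and the subplans that drop one step.

Hardness: We argue as in the original proof. The trace $\emptyset\xrightarrow{\mathtt g}\emptyset$ has no proper subplan and places no condition on an action $\mathtt a\neq\mathtt g$. Given a formula, obtain $\psi$ by replacing each variable $v$ with the atom $v\in\mathrm{add}(\mathtt a)$. The instance is positive exactly if the formula is satisfiable. □

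**Theorem 4.** *Constrained domain learning under perfect justification is $\Sigma_2^{\mathrm P}$-complete. Hardness holds even if $\psi$ is a 2-CNF formula that mentions only preconditions of the last action.*

*Proof.* Membership: Guess a domain, check consistency and $\psi$, and verify universally that every proper subplan is invalid.

Hardness: Let $F$ be a clause set and $Y$ a subset of its variables. It is $\Sigma_2^{\mathrm P}$-complete to decide whether some assignment of $Y$ has no extension satisfying $F$ (Stockmeyer 1976; Wrathall 1976). We may assume that $F$ and its clauses are nonempty. Let $C$ consist of $F$ and, for each $y\in Y$, two new unit clauses $u_y=(y)$ and $u_{\neg y}=(\neg y)$. Output $\tau_C$ and
$$\psi=\bigwedge_{y\in Y}\bigl(u_y\notin\mathrm{pre}(\mathtt g)\ \vee\ u_{\neg y}\notin\mathrm{pre}(\mathtt g)\bigr).$$

Suppose an assignment $\chi$ of $Y$ has no extension satisfying $F$. Then $D=F\cup\{u_\ell\mid\chi\models\ell\}$ is unsatisfiable. The domain $\delta_D$ satisfies $\psi$, and $\tau_C$ is perfectly justified in it by Lemma 3(ii).

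Conversely, suppose every assignment of $Y$ has such an extension, and let $\delta\in\Delta(\tau_C)$ satisfy $\psi$. Then $\mathrm{pre}(\mathtt g)$ contains at most one of $u_y$ and $u_{\neg y}$ for each $y$. Choose an assignment of $Y$ satisfying the new unit clauses in $\mathrm{pre}(\mathtt g)$, and extend it to satisfy $F$. The extension satisfies $\mathrm{pre}(\mathtt g)\cap C$, so $\tau_C$ is not perfectly justified in $\delta$ by Lemma 3(i). □

*Remark.* All four theorems extend to several input traces that must be justified in a common domain. Let $V$ and (1) range over all the traces. Lemma 1 holds with the same proof, and the membership tests are run on each trace. No combination of traces is needed.

## Conclusion

Both hardness results for learning from perfectly justified traces follow from one explicit trace. A shortcut through it must collect the clauses required by the goal while consuming each propositional variable at most once. Without constraints, the learner can require all clauses, which gives coNP-hardness. When constraints make the learner choose among unit clauses, we obtain $\Sigma_2^{\mathrm P}$-hardness. The proof also shows that two occurrences of each action suffice for hardness, while unconstrained learning from a trace without repeated actions is tractable.
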